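# Lower bounds for earthquake declustering when several clusters are active at a time

Claude

*Autonomous unpublished manuscript*

In Wu's mother quake model, at most one earthquake cluster is active at a time, and the likelihood of $n$ quakes can be computed in $O(n^2)$ operations. We study how far this restriction can be relaxed.

When at most $k$ clusters are active, with $k$ fixed, the forward algorithm needs order $n^{k+1}$ operations. We prove that no monotone circuit in the kernel values does better, even approximately. Without a bound on $k$, approximate declustering is NP-hard in the worst case over catalogs. This holds for the planar Gaussian kernel, in a fixed window, at every fixed rational parameter value with termination probability $0<p<1$. It is hard to tell whether the probability that a quake is clustered is almost 0 or almost 1, and hard to approximate the log-likelihood within $n^{1-\alpha}$ for any $\alpha>0$.

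## 1. Introduction

Consider a catalog of $n$ earthquakes, some isolated and some belonging to clusters. To decluster it is to find, for each quake, the conditional probability that it belongs to a cluster. The number of possible classifications is exponential in $n$, so an exact method has to exploit the structure of the model.

Wu [15] found such a method for the "mother quake" model, in which the first quake of a cluster triggers all the others; see also [16]. He assumed that only one cluster is active at a time, and obtained exact filtering formulas and forward and Viterbi algorithms of quadratic cost. He regarded the assumption as inessential and suggested that three active clusters, for example, could be treated similarly at greater cost. Since sequences in a large region overlap in time, one would like to know what that cost must be, and whether the bound can be removed altogether.

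We give two answers. The first concerns algorithms that, like Wu's recursions, combine the kernel values by sums, products and maxima. With $k$ active clusters, the least number of operations is $\binom{n}{k+1}$, up to factors of order $k$. Three clusters therefore cost order $n^4$.

The second concerns all algorithms. If the bound is removed, the model becomes an ordinary Poisson cluster process, and declustering it becomes NP-hard even at the crudest accuracy. The reduction is not allowed to choose the model. It works for any rational parameters with $0<p<1$, including those fitted to the Japanese data in [15], and it places every epicenter in a prescribed disc, however small.

Posterior inference for cluster processes is usually carried out by Markov chain Monte Carlo or variational methods [4, 13, 14]. It is considered difficult, but we know of no earlier lower bound for the mother quake model. The closest hardness results that we know concern mixtures. Tosh and Dasgupta [11] proved that posterior sampling for Gaussian mixtures is NP-hard when the dimension is part of the input. Planar $k$-means is NP-hard [10], by a construction that needs many well separated groups of points. In our setting the dimension, bandwidth and window are fixed, and all the kernel values can be nearly equal. The hardness comes from the hidden times at which clusters end.

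Backurs and Tzamos [2] gave conditional lower bounds for the Viterbi algorithm in general hidden Markov models. These rest on hypotheses such as the one on all-pairs shortest paths, which has since been refuted [1]. Our circuit bound is unconditional. It uses the approach of Jerrum and Snir [6] and Valiant [12]; see [7] for its application to dynamic programming. The closest result is that of Komarath, Pandey and Rahul [8], who found the exact monotone exponent for homomorphism polynomials of constant degree. Our polynomial has growing degree, and the last factor of $n$ needs a separate counting argument.

Section 2 defines the model, and Section 3 states the lower bounds. Section 4 constructs the hard catalogs, and Section 5 discusses the scope of the results. The forward algorithm is in Appendix A and the proofs are in Appendix B.

## 2. The model

### 2.1. Several active clusters

Let $E\subset\mathbf R^2$ be a rectangle of area $|E|$, and let $k\in\{1,2,\ldots,\infty\}$. Single quakes form a Poisson process on $E$ with intensity $\gamma$. While fewer than $k$ clusters are active, mother quakes occur on $E$ with intensity $\varepsilon$, and each starts a cluster. An active cluster with mother at $v$ produces offspring with intensity

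$$\lambda(u,v)=\frac{\lambda_0}{2\pi d}\exp\{-\|u-v\|^2/2d\}.$$

Each offspring closes its cluster with probability $p$, independently of everything else. Put $q=1-p$. No cluster is active at time 0. For $k=1$ this is the model of [15], Section 4.

Let $a(v)$ be the total offspring rate of a mother at $v$. We allow either treatment of the boundary. In the *windowed* model, offspring are confined to $E$ and $a(v)=\int_E\lambda(u,v)\,du$. In the *unwindowed* model, they are recorded anywhere in the plane and $a(v)=\lambda_0$.

### 2.2. The likelihood

We observe $y_i=(u_i,\tau_i)$, with $u_i\in E$ and $0<\tau_1<\cdots<\tau_n$. Write $\lambda_{ji}=\lambda(u_j,u_i)$.

A *cluster* $C$ consists of a mother $i$, a set of later quakes called its offspring, and a label, open or closed. A closed cluster has at least one offspring. Let $\tau_C$ be the time of the last offspring if $C$ is closed, and $\tau_n$ if it is open. The cluster is active from $\tau_i$ to $\tau_C$, and its weight is

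$$w(C)=\varepsilon\,(p/q)^{\mathbf 1\{C\text{ closed}\}}\,e^{-a(u_i)(\tau_C-\tau_i)}\prod_{j\text{ offspring}}q\lambda_{ji}.$$

A *configuration* $\omega$ is a family of disjoint clusters, at most $k$ of which are active at any time. Let $s(\omega)$ be the number of quakes left single, and let $t_k(\omega)$ be the length of time during which exactly $k$ clusters are active. By the usual formula for the density of a point process, the likelihood is $e^{-(\gamma+\varepsilon)|E|\tau_n}Z_k$, where

$$Z_k=\sum_\omega\gamma^{s(\omega)}e^{\varepsilon|E|t_k(\omega)}\prod_{C\in\omega}w(C).\tag{2.1}$$

The conditional probability of $\omega$ is its term divided by $Z_k$. We write $\pi_i$ for the conditional probability that $y_i$ belongs to a cluster. This is the declustering criterion of [15].

## 3. The lower bounds

First regard $Z_k$ as a polynomial in the variables $\lambda_{ji}$, $i<j$, treating the times, the numbers $a(u_i)$ and the other parameters as constants. A *monotone circuit* starts from these variables and arbitrary non-negative constants, and applies binary gates $+$, $\times$ and $\max$. Wu's forward and Viterbi recursions, without their numerical rescaling, are circuits of this kind.

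**Theorem 3.1.** *Fix a finite $k\ge1$ and $0<p<1$, and let $n$ be sufficiently large in terms of $k$.*

(a) *A monotone circuit with $O(k)\binom n{k+1}$ gates computes $Z_k$. The implied constant is absolute.*

(b) *Suppose that, for some finite $\Lambda$, the output of a monotone circuit lies between $Z_k/\Lambda$ and $\Lambda Z_k$ for all non-negative values of the $\lambda_{ji}$. Then the circuit has at least $\frac1{12k}\binom n{k+1}$ gates.*

The factor $\Lambda$ may depend on $n$. Part (b) thus also covers the weight of the most likely configuration, which the Viterbi algorithm computes.

We now return to the Gaussian kernel and allow arbitrary algorithms. NP-hardness is meant with respect to polynomial-time Turing reductions.

**Theorem 3.2.** *Let $k=\infty$. Fix rational numbers $\gamma,\varepsilon,\lambda_0,d>0$ and $0<p<1$, a rectangle $E$ with rational corners, an open disc $U\subset E$, and $0<\alpha<1$. In both the windowed and the unwindowed model, the following problems are NP-hard for catalogs whose epicenters lie in $U$ and whose coordinates and times have $O(\log n)$ digits:*

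(a) *deciding whether $\pi_1\le\exp(-n^{1-\alpha})$ or $\pi_1\ge1-\exp(-n^{1-\alpha})$, given that one of these holds;*

(b) *computing $\log Z_\infty$ with additive error at most $n^{1-\alpha}$.*

In particular, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time sampler comes within total variation distance $1/3$ of the conditional distribution on every catalog. This applies to particle methods and to Markov chain methods alike.

A bound on the number of active clusters that grows as a small power of $n$ does not help.

**Corollary 3.3.** *With the same fixed data, let $k=\lceil n^\alpha\rceil$. Given a catalog and an index $i$, it is NP-hard to distinguish $\pi_i\le1/3$ from $\pi_i\ge2/3$.*

## 4. A hard earthquake catalog

The catalog begins with a burst of *candidate* mothers, whose positions encode integers. Long runs of *probe* quakes follow at two fixed sites. The rate of a run favors one value of the total intensity of the active candidates. Successive runs favor lower values, and these can all be attained only if the candidates' clusters close in triples whose integers sum to zero.

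The difficulty is that probes can be mothers too. Since the parameters are fixed, we cannot suppress their clusters, whose effect is larger than the differences we need to detect. We show that, to the required accuracy, they act as a known addition $\theta$ to the background intensity. The probe rates are adjusted to compensate.

### 4.1. The positions

For two sites $u_+$ and $u_-$, possibly equal, write $x_\pm(v)=q\lambda(u_\pm,v)$.

**Lemma 4.1.** *There are sites $u_\pm\in U$, constants $c,\kappa,x_0,a_0>0$, an integer $h\ge10$, a sign $\sigma$, and a smooth curve $v:[-c/h,c/h]\to U$ such that*

$$x_+(v(s))=c+s,\qquad x_-(v(s))=c+\sigma s,\qquad a(v(s))=\kappa\,\frac{x_+(v(s))+x_-(v(s))}2,\tag{4.1}$$

$$a(u_\pm)=a_0,\qquad\frac{x_+(u_\pm)+x_-(u_\pm)}2=x_0,\qquad b:=a_0-\kappa x_0>0.\tag{4.2}$$

By (4.1), the cost of keeping a candidate active is proportional to the intensity it supplies to the probes. By (4.2), a mother at a probe site costs more per unit of intensity, so its cluster tends to be short. Set

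$$\rho=\kappa x_0/b,\qquad\theta=(\varepsilon p/q)(2\rho+\rho^2).\tag{4.3}$$

### 4.2. The times

Let $m$ and $B$ be positive integers. A *list* $L$ is a sequence of between $3m+1$ and $6m$ integers of absolute value less than $2B$, with sum zero and first entry zero. Let $L^-$ be $L$ without its first entry. A sequence is *good* if it contains $m$ disjoint triples, each with sum zero.

We use two integer constants: first $R\ge5$ is chosen, and then $A$ is taken sufficiently large. Put

$$K_1=A(mB)^3,\qquad K=3m+4K_1,\qquad\delta=\frac c{12hB},\qquad N=2K^R,\qquad\Gamma=\frac{N\delta^2}{32c^2K^2}.$$

Append to $L$ a *ballast* of $K_1$ entries $12B$ and $3K_1$ entries $-4B$. The extended list has sum zero, and its length $M$ satisfies $K<M\le K+3m$.

No zero-sum triple contains ballast. Indeed, one, two or three ballast entries add up to a non-zero multiple of $4B$, which at most two entries of $L$ cannot cancel.

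The catalog of $L$ has two parts.

1. Each entry $t$ of the extended list gives a candidate at $v(\delta t)$. The first candidate, $y_1$, occurs at time 1. The others are equally spaced from time $1+H$ to time $2+H$, where $H=\Gamma/a(v(0))$.

2. Phases $j=0,1,\ldots,m$ follow. Each has $N$ probes, alternately at $u_+$ and $u_-$. Every probe of phase $j$ follows the preceding quake after a time
$$\frac1{\kappa(J^{(j)}+\theta)},\qquad\text{where }J^{(j)}=\gamma+c(K-3j).$$

Write $Z_\infty=Z^0+Z^1$, where $Z^0$ collects the configurations in which $y_1$ is single and $Z^1$ those in which it is a mother.

**Proposition 4.2.** *There is a number $F_0$, depending on $m$ and $B$ but not on $L$, such that the following hold up to additive errors $O(K\log K)$.*

(i) *For every list, $\log Z^0\le F_0$ and $\log Z^1\le F_0-\Gamma$.*

(ii) *If $L^-$ is good, then $\log Z^0\ge F_0$.*

(iii) *If $L$ is good and $L^-$ is not, then $\log Z^0\le F_0-2\Gamma$ and $\log Z^1\ge F_0-\Gamma$.*

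Since $\Gamma$ is much larger than $K\log K$, the first quake in the catalog of a good list is likely to be a mother exactly when its entry is needed to form the triples.

## 5. Discussion

The two theorems have different scopes. Theorem 3.1 concerns circuits that work for arbitrary kernel values. It does not exclude a faster algorithm for fixed $k$ that uses subtraction or the smoothness of the Gaussian kernel. Theorem 3.2 covers such algorithms, but only when $k$ is large. We do not know the best exponent for fixed $k$ and the Gaussian kernel.

The hard catalogs are very unlikely under the model. Our results therefore limit the guarantees that can be given for all catalogs, and say nothing about typical ones. The construction is not degenerate, however. Its proof tolerates a perturbation of size $n^{-3}$ in every coordinate and time, so the epicenters may all be distinct.

The condition $p<1$ is needed. If $p=1$, a closed cluster is a pair, and $Z_\infty$ is a weighted sum over matchings. The vertex weights are at least $\gamma$ and the edge weights are bounded. The algorithm of Jerrum and Sinclair [5] then approximates $Z_\infty$ to any fixed relative accuracy in randomized polynomial time.

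## Appendix A: The forward algorithm

For $S\subset\{1,\ldots,j\}$ with $|S|\le k$, let $f_j(S)$ be the total weight of the configurations of $y_1,\ldots,y_j$ whose open clusters have the mothers $S$. Start from $f_0(\emptyset)=1$ and $\tau_0=0$. For $S\subset\{1,\ldots,j-1\}$, put

$$\tilde f_j(S)=f_{j-1}(S)\exp\Big\{-(\tau_j-\tau_{j-1})\Big(\sum_{i\in S}a(u_i)-\varepsilon|E|\mathbf 1_{\{|S|=k\}}\Big)\Big\}.$$

Distinguishing the possible roles of $y_j$ gives

$$f_j(S)=\Big(\gamma+q\sum_{i\in S}\lambda_{ji}\Big)\tilde f_j(S)+p\sum_{i<j,\ i\notin S}\lambda_{ji}\tilde f_j(S\cup\{i\}),\qquad f_j(S\cup\{j\})=\varepsilon\tilde f_j(S),$$

where sets with more than $k$ elements are omitted. Finally, $Z_k=\sum_Sf_n(S)$. This is the direct extension of the recursion in [15], Appendix A.2.

Each $\tilde f_j(S)$ accounts for $O(k)$ operations. There are $\sum_{r\le k}\binom n{r+1}$ of these quantities, which is at most $2\binom n{k+1}$ for large $n$. This proves Theorem 3.1(a).

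## Appendix B: Proofs

### B.1. Monotone circuits

**Proof of Theorem 3.1(b).** Replace every $\max$ by $+$. This changes the output by at most a factor depending only on the circuit. The new output is a polynomial with non-negative coefficients that is within a bounded factor of $Z_k$.

Substituting $\lambda_{ji}=t^{\omega_{ji}}$ for arbitrary real $\omega_{ji}$ and letting $t\to\infty$ shows that the two polynomials have the same Newton polytope. The exponent vectors of $Z_k$ are 0–1 vectors. They are therefore all vertices of this polytope, and they are its only lattice points. So the output has exactly the monomials of $Z_k$.

For $k=1$, every variable occurs in $Z_1$, so there are at least $\binom n2-1$ gates. Now let $k\ge2$. We may assume that the number $s$ of gates is at most $n^{k+1}$.

*Restriction.* Let $Y$ consist of the last $r=\lfloor n/(k+1)\rfloor$ indices, and $X$ of the others. Set $\lambda_{ji}=0$ unless $j\in Y$ and $i\in X$. All mothers in $X$ with offspring in $Y$ are active simultaneously. Hence the surviving monomials of highest degree are exactly

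$$\lambda_\mu=\prod_{j\in Y}\lambda_{j,\mu(j)},\qquad\mu:Y\to X,\quad|\mu(Y)|\le k.$$

Remove the nodes that compute zero. At each sum of two polynomials of different degrees, keep only the one of higher degree. Then remove the nodes that do not lead to the output. We obtain a circuit with at most $s$ gates whose output monomials are the $\lambda_\mu$.

For each node $g$, there is a monomial whose product with every monomial of $g$ is an output monomial. Hence all monomials of $g$ use the same set $Y_g$ of first indices, each once. Let $X_g$ be the set of all second indices occurring in the polynomial of $g$. If $g$ feeds $g'$, then $X_g\subset X_{g'}$.

*Gates belonging to one set of mothers.* Fix $T\subset X$ with $|T|=k$, and let $s_T$ count the gates with $X_g=T$. Choose $\mu:Y\to T$ uniformly at random. Call $\mu$ *spread* if

$$\mu(Y_g)=\mu(Y\setminus Y_g)=T$$

for every gate with $r/3\le|Y_g|\le2r/3$. The probability that this fails is at most $2sk(1-1/k)^{r/3}$, which is below $1/2$ for large $n$.

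Suppose that $\mu$ is spread. Take a parse tree producing $\lambda_\mu$, which retains one input of each sum and both inputs of each product. Descend from the output, always toward a child with the largest set $Y_g$. We meet a gate $g$ with $r/3\le|Y_g|\le2r/3$.

The part of the tree outside $g$ gives a monomial that uses every element of $T$. Its product with any monomial of $g$ is an output monomial, so $X_g\subset T$. Since $\mu(Y_g)=T$, we have $X_g=T$.

Call a node $g'$ *marginal* if $X_{g'}\subsetneq T$ and $g'$ feeds one of the $s_T$ gates. There are at most $2s_T$ marginal nodes. Follow every branch of the tree below $g$ until its first node with $X_{g'}\ne T$. Such a node exists because inputs have $|X_{g'}|\le1<k$. This gives a family of marginal nodes whose non-empty sets $Y_{g'}$ partition $Y_g$ and satisfy $\mu(Y_{g'})\subset X_{g'}$.

For a fixed family with disjoint sets $Y_{g'}$ of total size at least $r/3$, these inclusions have probability at most $(1-1/k)^{r/3}$. There are at most $4^{s_T}$ families. Therefore

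$$\tfrac12\le4^{s_T}e^{-r/3k}.$$

Different sets $T$ count different gates. Summing the resulting bound on $s_T$ over $T$ gives

$$s\ge\binom{n-r}k\frac{r/3k-\log2}{\log4}=(1+o(1))\Big(\frac k{k+1}\Big)^k\frac1{3k\log4}\binom n{k+1}.$$

The result follows because $(k/(k+1))^k>1/e$ and $3e\log4<12$. $\square$

### B.2. The positions

**Proof of Lemma 4.1.** In the windowed model, $a$ is real-analytic and not constant. Choose a rational $u\in U$ with $\nabla a(u)\ne0$. Put $u_\pm=u$, $\sigma=1$, $x=x_\pm$, $x_0=x(u)$ and $a_0=a(u)$. Take a rational vector $\mathbf e$, not parallel to $\nabla a(u)$, with $\mathbf e\cdot\nabla a(u)<0$. Let $v_0=u+t\mathbf e$ for a small rational $t>0$, and put $c=x(v_0)$ and $\kappa=a(v_0)/c$.

Since $\nabla x(u)=0$, we have $\kappa<a_0/x_0$, which is (4.2). The gradient $\nabla x(v_0)$ is a non-zero multiple of $\mathbf e$, so it is linearly independent of $\nabla a(v_0)$. By the inverse function theorem, the equation $(x,a)(v(s))=(c+s,\kappa(c+s))$ defines a smooth curve for small $s$.

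In the unwindowed model, choose a rational $o\in U$ and a small rational $t>0$. Put $u_\pm=o\pm(t,0)$, $v_0=o+(0,t/2)$ and $\sigma=-1$. With $x_*=q\lambda_0/2\pi d$, we have

$$c:=x_\pm(v_0)=x_*e^{-5t^2/8d},\qquad x_0=x_*\frac{1+e^{-2t^2/d}}2.$$

For small $t$, $x_0<c$. So (4.2) holds with $a_0=\lambda_0$ and $\kappa=\lambda_0/c$. The gradients of $x_+$ and $x_-$ at $v_0$ are independent, and we define $v(s)$ by $(x_+,x_-)(v(s))=(c+s,c-s)$.

In both cases, take $h$ large enough for the curve to exist and stay in $U$. $\square$

### B.3. Clusters started by probes

From now on, implied constants depend only on the fixed data of Theorem 3.2 and on $R$. Put

$$\eta=K^{-1/3},\qquad\zeta=1/(4\rho),\qquad\psi(t)=t-1-\log t.$$

We have $m\le K^{1/3}$. By enlarging $A$, we can make $K$ as large, and $\eta/\delta$ as small, as we please.

For a probe $l$ in phase $j$, write

$$J_l=J^{(j)},\qquad\beta_l=\kappa(\tau_l-\tau_{l-1})=1/(J_l+\theta).$$

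All the gaps between probes are of order $1/K$. Let $x_{li}=q\lambda_{li}$. The probes come in pairs at $u_+$ and $u_-$ with equal gaps. So (4.2) gives, for any probes $i<j$ and $i'$,

$$\sum_{i<l\le j}\beta_lx_{li'}=\kappa x_0(\tau_j-\tau_i)+O(1/K).\tag{B.1}$$

A *probe cluster* is a cluster whose mother is a probe. For a non-negative vector $z$ indexed by the probes, let $z^C$ be the product of $z_l$ over all members of $C$, and put

$$G(z)=\sum_\omega\prod_{C\in\omega}w(C)z^C,$$

where $\omega$ ranges over families of disjoint probe clusters. The normalized terms define a random family. The probability that it covers the probe $l$ is $P_l(z)=z_l\,\partial\log G/\partial z_l$. This is a polymer model in the sense of [9], but we need only an elementary first-order estimate.

For positive vectors $I$, with $1/I$ taken coordinatewise, define

$$F(I)=\sum_l(\log I_l-\beta_lI_l)+\log G(1/I).$$

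Let $\mathcal B$ be the box in which $|I_l-cK|\le2c\eta K$ for all $l$. It contains $J=(J_l)$. Let $T_l$ be the time between probe $l$ and the nearer of the first and last probes.

**Lemma B.1.** *If $I\in\mathcal B$ and $z=1/I$, then $P_l(z)=z_l\{\theta+O(\eta+e^{-bT_l/2})\}$.*

**Proof.** We have $z_l=\beta_l(1+O(\eta))$. By (B.1), the sum of $w(C)z^C$ over closed clusters with mother $i$ and last offspring $j$ is

$$\begin{aligned}S_{ij}&=\frac{\varepsilon p}qz_iz_jx_{ji}\,e^{-a_0(\tau_j-\tau_i)}\prod_{i<l<j}(1+z_lx_{li})\\&=\frac{\varepsilon p}q\beta_i\beta_jx_{ji}\exp\{-b(\tau_j-\tau_i)+O(\eta)(1+\tau_j-\tau_i)\}.\end{aligned}$$

The clusters containing a given intermediate probe $l$ make up the fraction $z_lx_{li}/(1+z_lx_{li})$ of $S_{ij}$. In the same way, the open clusters with mother $i$ have total weight $O(K^{-1})e^{-b(\tau_n-\tau_i)/2}$. The open clusters containing $l$ thus have total weight $O(K^{-1})e^{-bT_l/2}$.

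Summation by parts in (B.1) shows that, for any probe $i'$, both

$$\sum_{j>l}\beta_jx_{ji'}e^{-b(\tau_j-\tau_l)}\quad\text{and}\quad\sum_{i<l}\beta_ix_{i'i}e^{-b(\tau_l-\tau_i)}$$

equal $\rho+O(1/K+e^{-bT_l})$. Now separate the cases in which $l$ is the mother, the last offspring, or an intermediate offspring. In the third case, sum first over $j$ and then over $i$. This gives

$$Q_l:=\sum_{C\ni l}w(C)z^C=z_l\Big\{\frac{\varepsilon p}q(\rho+\rho+\rho^2)+O(\eta+e^{-bT_l/2})\Big\}.$$

Replacing $z$ by $(1+\zeta)z$ changes the decay rate $b$ to $3b/4$, so the corresponding sum is still $O(1/K)$. Since $|C|\le(1+\zeta)^{|C|}/\zeta$, it follows that

$$\sum_{C\ni l}|C|\,w(C)z^C=O(1/K).$$

By the definition of the random family,

$$P_l=\sum_{C\ni l}w(C)z^C\Pr(\text{no member of }C\text{ is covered}).$$

Hence $P_l\le Q_l=O(1/K)$ for all $l$. By a union bound, the probability in the last display is then $1-O(|C|/K)$. So $P_l=Q_l+O(K^{-2})$. $\square$

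**Lemma B.2.** *If $I\in\mathcal B$ and every $I_l-J_l$ is an integer multiple of $\delta$, then*

$$F(I)\le F(J)-\frac{\delta^2}{8c^2K^2}\,\#\{l:I_l\ne J_l\}+O(1).\tag{B.2}$$

**Proof.** We have $\beta_l=1/J_l-\theta/J_l^2+O(K^{-3})$. By Lemma B.1, the terms in $\theta$ cancel to the required order throughout $\mathcal B$:

$$\frac{\partial F}{\partial I_l}=\frac1{I_l}-\beta_l-\frac{P_l}{I_l}=\frac1{I_l}-\frac1{J_l}+O\Big(\frac{\eta+e^{-bT_l/2}}{K^2}\Big).$$

Put $D_l=I_l-J_l$ and integrate along the segment from $J$ to $I$. This gives

$$F(I)-F(J)=-\sum_l\psi(I_l/J_l)+O(K^{-2})\sum_l(\eta+e^{-bT_l/2})|D_l|.$$

For large $K$, $\psi(I_l/J_l)\ge D_l^2/(4c^2K^2)$. Since $|D_l|\le D_l^2/\delta$ and $\eta/\delta$ is small, the error involving $\eta$ is at most half of this lower bound. The remaining error is $O(1)$, because $\sum_le^{-bT_l/2}=O(K)$ and $|D_l|=O(K)$. $\square$

If many candidates close their clusters early, $I$ leaves the box and probe clusters may become numerous. The next lemma shows that they cannot make up for the loss.

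**Lemma B.3.** *Let $l_0$ be a probe, and let $\nu$ be the number of probes $l\ge l_0$. Let $I'$ agree with $I$ before $l_0$ and with $J$ from $l_0$ on. If $I'\in\mathcal B$ and $0<\beta_lI_l\le1-\eta/3$ for all $l\ge l_0$, then*

$$F(I)\le F(I')-\nu\eta^2/100+O(1).$$

**Proof.** For $l\ge l_0$, put $\phi_l=e^{-\eta^2/72}/(e\beta_l)$. For every $\xi\ge0$,

$$(I_l+\xi)e^{-\beta_lI_l}\le\phi_l\,e^{(1+\zeta)\beta_l\xi},\qquad e^{-\beta_lI_l}\le3\beta_l\phi_l.\tag{B.3}$$

The second inequality holds because its right side exceeds 1. The first is equivalent to

$$\psi(\beta_lI_l+\beta_l\xi)+\zeta\beta_l\xi\ge\eta^2/72.$$

If $\beta_l\xi\ge\eta/6$, the second term suffices. Otherwise the argument of $\psi$ is at most $1-\eta/6$, and the first term suffices.

Now expand

$$e^{F(I)}=\prod_le^{-\beta_lI_l}\sum_\omega\prod_{C\in\omega}w(C)\prod_{l\text{ uncovered}}I_l.$$

Call a cluster *early* if it is closed before $l_0$, and *late* otherwise. Fix the early clusters. For each late cluster, fix its mother, its closing probe if any, and its offspring before $l_0$.

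Each remaining probe $l\ge l_0$ is either uncovered or a non-closing offspring of an active late cluster. Summing over these choices gives the factor $(I_l+\xi_l)e^{-\beta_lI_l}$, where $\xi_l$ is the sum of $x_{li}$ over the active late mothers $i$. Apply the first inequality of (B.3) to these probes. Apply the second to the mothers and closing probes from $l_0$ on. Then take out the common factor

$$\prod_{l<l_0}I_le^{-\beta_lI_l}\prod_{l\ge l_0}\phi_l.$$

Each covered probe $l<l_0$ is left with a factor $1/I_l\le(1+\zeta)\beta_l$.

For an upper bound, drop all disjointness conditions that involve a late cluster. The early clusters contribute at most $G(1/I')$. After summing over its offspring before $l_0$, a late cluster with mother $i$ and closing probe $j$ contributes at most

$$O(K^{-2})\exp\Big\{-a_0(\tau_j-\tau_i)+(1+\zeta)\sum_{i<l<j}\beta_lx_{li}\Big\}=O(K^{-2})e^{-3b(\tau_j-\tau_i)/4},$$

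by (B.1). An open cluster similarly contributes $O(K^{-1})e^{-3b(\tau_n-\tau_i)/4}$. Summed over $i$ and over $j\ge l_0$, these contributions are $O(1+\nu/K)$. Families of late clusters therefore contribute at most $\exp\{O(1+\nu/K)\}$.

Finally,

$$\log\phi_l=\log J_l-\beta_lJ_l+\psi(\beta_lJ_l)-\eta^2/72,$$

and $\psi(\beta_lJ_l)=O(K^{-2})$. Hence $F(I)\le F(I')-\nu\eta^2/72+O(1+\nu/K)$. The lemma follows because $\eta^2=K^{-2/3}$. $\square$

### B.4. The reduction

**Proof of Proposition 4.2.** A *schedule* specifies which candidates are mothers and, for each of these, which quake, if any, closes its cluster. There are at most $(n+2)^M=e^{O(K\log K)}$ schedules. It therefore suffices to estimate the total weight $W$ of the configurations with a given schedule.

Call a candidate active while it is the mother of an active cluster. For a probe $l$, let

$$I_l=\gamma+\sum_ix_{li},$$

where the sum is over the candidates active just before $l$. Put $z_l=0$ if $l$ closes a candidate's cluster, and $z_l=1/I_l$ otherwise. We claim that

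$$\log W=\sum_l(\log I_l-\beta_lI_l)+\log G(z)+\gamma\sum_l\beta_l-\Gamma\,\mathbf 1_{\{y_1\text{ is a mother}\}}+O(K\log K).\tag{B.4}$$

At most $2M$ quakes are candidates or close a candidate's cluster. Summed over its possible roles, each contributes a factor between a positive constant and $O(K)$. Every $I_l$ lies in such a range too. Any other probe that is not in a probe cluster is either single or a non-closing offspring of a candidate, and so contributes $I_l$. This accounts for $\sum_l\log I_l+\log G(z)$.

It remains to collect the exponential factors of the candidates' clusters. The gap of length $H$ contributes $e^{-\Gamma}$ exactly when $y_1$ is a mother. The next unit of time contributes $e^{-O(K)}$. By (4.1), the two gaps before a pair of probes at $u_+$ and $u_-$ contribute $\exp\{-\sum\beta_l(I_l-\gamma)\}$, with the sum over the pair. This is exact unless the first probe of the pair closes a candidate's cluster. That happens at most $M$ times, with an error $O(1/K)$ in the exponent each time. This proves (B.4).

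Set $F_0=F(J)+\gamma\sum_l\beta_l$, which does not depend on $L$.

*Upper bounds.* Since $z\le1/I$, the first two terms of (B.4) total at most $F(I)$. The extended list sums to zero, so

$$I_l=\gamma+cM-\sum_{i\text{ inactive}}x_{li},\qquad0.9c\le x_{li}\le1.1c,$$

where $i$ runs over candidates. The number of active candidates does not increase along the probes. Let $l_0$ be the first probe just before which this number is at most $(1-\eta)K$, if there is such a probe.

Before $l_0$, fewer than $\eta K+3m$ candidates are inactive, so $|I_l-cK|\le2c\eta K$. From $l_0$ on, at least $\eta K$ are inactive, so

$$I_l\le\gamma+c(K+3m)-0.9c\eta K\le(1-\eta/3)/\beta_l.$$

Also $I_l-J_l\in\delta\mathbf Z$, because $c/\delta$ is an integer. Apply Lemma B.3 if $l_0$ exists, and then Lemma B.2. Since $\eta^2/100\ge\delta^2/(8c^2K^2)$, we conclude that (B.2) holds for every schedule. This proves (i).

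Suppose that every phase contains a probe at $u_+$ with $I_l=J_l$. The sets of candidates active just before these probes are nested. By (4.1), the entries $t$ lost from one set to the next satisfy $\sum(c+\delta t)=3c$. As $|\delta t|\le c/10$, there are exactly three of them, and they sum to zero. Thus the mothers in the schedule contain $m$ disjoint zero-sum triples, and none of these uses ballast.

If $y_1$ is single and $L^-$ is not good, this is impossible. Some phase then has $I_l\ne J_l$ at all its $N/2$ probes at $u_+$. By (B.2), $F(I)\le F(J)-2\Gamma+O(1)$. This is the upper bound in (iii).

*Lower bounds.* Given $m$ disjoint zero-sum triples in $L$, take as mothers these $3m$ candidates and all the ballast. Leave the ballast clusters open. Close the clusters of the $j$th triple with the first three probes of phase $j$, for $j=1,\ldots,m$.

Then $I_l=J_l$ except at the $3m$ closing probes, where the difference is $O(1)$. The vector $z$ is $1/J$ with these $3m$ coordinates set to zero. So $G(z)/G(1/J)$ is the probability that none of the closing probes is covered. By Lemma B.1, this is $1-O(m/K)\ge1/2$. Hence (B.4) gives

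$$\log W\ge F_0-\Gamma\,\mathbf 1_{\{y_1\text{ is a mother}\}}-O(K\log K).$$

In case (ii), the triples can be chosen to avoid $y_1$. In case (iii), they exist and must use it. $\square$

**Proof of Theorem 3.2.** For large $A$, we have $\Gamma\ge K^{R-3}$ and $n\le K^{R+1}$. Choose $R\ge5$ with $(R-3)/(R+1)>1-\alpha$. Then choose $A$ so that $n^{1-\alpha}$ and all the error terms below are at most $\Gamma/10$. The number of quakes is polynomial in $mB$.

We first check that the catalog can be written down. Its duration is $O(n)$, its gaps are at least of order $1/K$, and $a$ and $\log\lambda$ are Lipschitz on $E$ and $E\times E$, respectively. Moving every coordinate and time by at most $n^{-3}$ therefore preserves the order of the quakes and changes the logarithm of every term of (2.1) by $O(1)$. So Proposition 4.2 remains valid after rounding to $O(\log n)$ digits.

The constants of Section 4.1 are explicit expressions in exponentials and Gaussian integrals with rational data. The points $v(\delta t)$ are values of the Lipschitz local inverse of such a map, and can be located to the required accuracy on a grid of polynomial size. The rounded catalog is thus computable in polynomial time.

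We reduce from 3-PARTITION. Its input consists of positive integers $r_1,\ldots,r_{3m}<B$ with sum $mB$, and it asks whether they can be split into $m$ triples of sum $B$. It is NP-complete even when the numbers are written in unary [3].

Let $L_i$ consist of $i$ zeros followed by $3r_1-B,\ldots,3r_{3m}-B$. The answer is yes exactly when $L_0$ is good. The sequence $L_{3m}$ is good, and for $1\le i\le3m$, $L_i$ is a list with $L_i^-=L_{i-1}$. It therefore suffices to decide whether $L^-$ is good for lists $L$ known to be good. We do so for $i=3m,3m-1,\ldots,1$, and stop at the first negative answer.

For a good list $L$, Proposition 4.2 gives

$$\log(Z^1/Z^0)\le-0.8\,\Gamma\ \text{ if }L^-\text{ is good},\qquad\log(Z^1/Z^0)\ge0.8\,\Gamma\ \text{ otherwise}.$$

Since $\pi_1=Z^1/(Z^0+Z^1)$, this proves (a).

The proposition also gives $|\log Z_\infty-F_0|\le0.1\,\Gamma$ in the first case, and $\log Z_\infty\le F_0-0.9\,\Gamma$ in the second. Apply an algorithm for (b) to the catalog of $L$ and to that of the list of $3m+1$ zeros. These have the same $F_0$. The two outputs differ by at most $0.4\,\Gamma$ if $L^-$ is good, and by at least $0.6\,\Gamma$ otherwise. This proves (b). $\square$

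**Proof of Corollary 3.3.** Take a catalog from Theorem 3.2(a) with $n_0$ quakes, where $n_0$ is large, and let $a_*=\min_Ea>0$. Choose $n$, polynomial in $n_0$, so that $k=\lceil n^\alpha\rceil$ exceeds both $n_0$ and $2\varepsilon|E|/a_*$. Precede the catalog by $n-n_0$ new quakes in $U$, each followed by a gap of length $n^2$.

In (2.1), the factor $e^{\varepsilon|E|t_k(\omega)}$ cancels at most half of the total exponent in the cluster weights. The configurations in which a new quake is a mother therefore have total weight at most $e^{O(n\log n)-a_*n^2/2}$. This is negligible, because $Z_k\ge\gamma^n$.

In every other configuration, the new quakes are single and fewer than $k$ clusters are ever active. The weight of such a configuration is $\gamma^{n-n_0}$ times its weight in the original catalog. Hence $\pi_{n-n_0+1}$ differs from the original $\pi_1$ by $o(1)$. $\square$
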